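# On learning dense restricted Boltzmann machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the parameters of a dense restricted Boltzmann machine can be learned in polynomial time. The machine has $d$ binary visible units and up to $d^c$ hidden units, for an absolute constant $c>0$. Its weight matrix must be well conditioned and its hidden units unsaturated, but the weights may have any signs and the model need not mix rapidly. We *decouple* the task. The weights are learned first, by treating the visible distribution as a mixture with exponentially many components and arbitrary mixing proportions. The hidden biases then solve a convex program. The first step is stable under errors in the observed moments, and it also returns moments of the hidden layer. It can therefore be repeated, and it recovers the weights of dense belief networks of any fixed depth whose widths shrink polynomially.

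## 1 Introduction

Restricted Boltzmann machines (RBMs), and the belief networks built from them, are among the basic generative models with hidden units. They are usually trained by contrastive divergence (Hinton, 2002), which is not guaranteed to find the parameters that generated the data. Arora, Ge, Moitra and Sachdeva (2012) asked whether those parameters are learned correctly and in polynomial time. They had the popular heuristics in mind, but the question is difficult even if any algorithm is allowed. Some restriction is necessary, since the parameters need not be identifiable and sparse RBMs can encode sparse parity with noise (Bresler et al., 2018).

In this paper we consider *dense* machines, in which each of $m$ hidden units sees the $d$ visible units through weights of order $1/\sqrt d$. At this scale a sample does not determine its hidden vector, and the hidden units may be strongly dependent. To our knowledge, no polynomial-time algorithm was known to recover the parameters of such machines once $m$ grows faster than $\log d$.

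**Main results.** We give such an algorithm for $m\le d^c$ (Theorem 3). Our starting point is the decoupling approach that Kontorovich, Nadler and Weiss (2013) introduced for hidden Markov models. They ignore the dependence among the hidden variables and fit the output parameters as those of a mixture. They then recover the hidden law by a convex program. This program uses an *effective observation matrix*, which maps hidden states to the expected values of computable features.

For an RBM the mixture has $2^m$ components and this matrix has size $2^m\times2^m$. Two observations make the approach efficient nonetheless.

1. The mean outputs are nearly affine in the hidden vector. An affine image of the cube is determined by moments of order four, for any nondegenerate mixing proportions.
2. For suitable features, the effective observation matrix is close to the identity in a norm that penalizes terms of high degree. It suffices to invert a block of polynomial size.

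The first observation alone leaves a bias that no amount of data removes. The second lets us estimate and subtract the nonlinearity that causes this bias. Alternating the two reduces the error geometrically (Theorem 1).

The argument never uses the form of the hidden distribution. Together with a simpler argument for large weights, it learns a wide sigmoid layer over dependent hidden units at every weight scale (Theorem 2). Applied layer by layer, it learns deep networks (Theorem 4).

**Related work.** Bresler et al. (2018) and Goel (2020) learn sparse ferromagnetic RBMs. Bresler and Buhai (2020) allow general signs, with a running time that is about $d^{2^m+1}$ for a dense machine. The running time of Goel, Klivans and Koehler (2020) is exponential in the $\ell_1$ norm of the weights entering a hidden unit, which here is about $\sqrt d$. These algorithms recover Markov blankets or the visible distribution, and do not identify the weights. Dense machines have mostly been studied by the asymptotic methods of statistical physics, see e.g. Barra et al. (2016).

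For outputs that are *linear* in the hidden vector, Arora et al. (2012) treat independent hidden units. Slawski et al. (2013) and Jaffe et al. (2018) allow dependent units, in time exponential in $m$. For nonlinear outputs, Arora et al. (2017) learn noisy-or networks with independent hidden units, up to a systematic error, and Arora et al. (2014) learn deep networks that are sparse and random. Lee and Gu (2025) study identifiability and layerwise estimation in deep models with binary hidden layers.

Several of our tools are borrowed. Separating binary signals through the quadrics that vanish on them is due to van der Veen and Paulraj (1996) and van der Veen (1997). Our nondegeneracy condition is a quantitative form of the Schur independence used by Kueng and Tropp (2021). We align conditionally independent views as in Anandkumar et al. (2014). Inverting an expectation operator close to the identity is the principle behind iterated bias correction (Hall and Martin, 1988). For large weights we start from the estimator of Davenport et al. (2014).

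**Paper outline.** Section 2 defines the models. Section 3 describes the algorithm, and Section 4 states its guarantees and their limits. All proofs are in the Appendix.

## 2 Problem Setup

**Notation.** For a vector $x$ we write $\bar x=(1,x)$. The Euclidean and operator norms are denoted by $\|\cdot\|$. For $S\subseteq[m]$ let $h_S=\prod_{j\in S}h_j$. We call $\mathbb E h_S$ a moment of order $|S|$. We identify a function on $\{\pm1\}^m$ with its multilinear expansion $f=\sum_Sf_Sh_S$. The norms $\|f\|$ and $\|f\|_1$ are those of its coefficient vector.

An integer $K\ge2$ bounds the size and conditioning of the model. We write $x\lesssim y$ if $x\le K^Cy$ for an absolute constant $C$. Running times count arithmetic operations and evaluations of elementary functions. Eigenvectors and solutions of convex programs are needed only to inverse polynomial accuracy.

**Sigmoid layers.** A hidden vector $h\in\{\pm1\}^m$ is drawn from an unknown distribution $P$. Given $h$, the visible units $v_1,\dots,v_d\in\{\pm1\}$ are independent, with
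$$\mathbb E[v_i\mid h]=\tanh(a_i+W_i\cdot h)=\tanh(\theta_i\cdot\bar h).\tag{1}$$
Here $W\in\mathbb R^{d\times m}$ has rows $W_i$ and columns $w_j$, and $\theta_i=(a_i,W_i)$ are the *output parameters*.

**Boltzmann machines and belief networks.** An RBM is the distribution
$$\Pr(v,h)\propto\exp\left(a\cdot v+v^\top Wh+b\cdot h\right).\tag{2}$$
It satisfies (1). In addition, given $v$ the hidden units are independent with means $\tanh u_j$, where $u_j=b_j+w_j\cdot v$.

In a belief network of depth $L$, the top layer $h^L$ has an arbitrary distribution. Each layer $h^{\ell-1}$ is generated from $h^\ell$ by a sigmoid layer, and only $v=h^0$ is observed. This includes sigmoid belief networks (Neal, 1992) and deep belief networks (Hinton et al., 2006).

**The learning problem.** Given $m$ and independent samples of $v$, we wish to estimate the parameters. Permuting the hidden units or changing their signs gives an equivalent model. All errors are measured after one such relabeling.

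## 3 Learning Dense Machines

The likelihood of (2) is not concave, and evaluating it requires the partition function. We will use neither.

### 3.1 A decoupling approach

By (1), the law of $v$ is a mixture of $2^m$ product distributions. The output parameters determine the components, and everything else in the model affects only the mixing proportions $P$. We first learn the output parameters while leaving $P$ free.

**Assumptions.** The algorithm is given $K$ and a scale $\lambda>0$ for which the following hold.

- **(1a)** $m\le K$, and $\|\theta_i\|_1\le\log K$ for all $i$.
- **(1b)** $|W_{ij}|\le\lambda$ for all $i,j$, and $W^\top W\succeq(d\lambda^2/K)\,I$.
- **(1c)** $\mathbb E\,q(h)^2\ge\|q\|^2/K$ for every multilinear $q$ of degree at most two.
- **(1d)** $d\ge K^{C_1}$.

We call the weights *small* if $\lambda\le K^{-C_0}$, and *large* otherwise. The absolute constants $C_0$ and $C_1$ are chosen sufficiently large, in this order. The scale $\lambda=K/\sqrt d$ is small.

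**Remarks.** Assumption (1b) says that every combination of hidden units influences many visible units. It excludes the sparse machines that encode parity. Assumption (1c) excludes, for example, a constant hidden unit or two identical ones, either of which makes the weights unidentifiable. It concerns only moments of order at most four, and it allows strong dependence.

### 3.2 Learning the output parameters

We describe the algorithm for small weights. Fix an integer $k\ge1$, which sets the accuracy. The algorithm sees the data only through estimated moments of $v$. For a polynomial $p$, we write $\hat{\mathbb E}\,p(v)$ for the result of substituting these estimates.

**Views.** Draw $4m$ disjoint, uniformly random groups $G_{s,j}\subset[d]$, for $s\in[4]$ and $j\in[m]$, each of size $n=K^{12}$. View $s$ consists of the groups $G_{s,1},\dots,G_{s,m}$. The units outside all groups are added to view 1. Functions of different views are independent given $h$.

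**Normalizing the outputs.** Let $\alpha_i=\operatorname{artanh}(\hat{\mathbb E}v_i)$, and define $\omega_i\in\mathbb R^{1+m}$ by $\theta_i\cdot\bar h=\alpha_i+\lambda\,\omega_i\cdot\bar h$. It suffices to estimate the $\omega_i$. Put
$$y_i=\frac{v_i-\tanh\alpha_i}{\lambda\operatorname{sech}^2\alpha_i},\qquad \nu_i(z)=\frac{\tanh(\alpha_i+\lambda z)-\tanh\alpha_i}{\lambda\operatorname{sech}^2\alpha_i}-z.\tag{3}$$
Then
$$\mathbb E[y_i\mid h]=\omega_i\cdot\bar h+\nu_i(\omega_i\cdot\bar h),\tag{4}$$
and the nonlinear term has size $\lesssim\lambda$.

**The linear step.** Suppose we have statistics $\tilde y_i$, each depending only on the view that contains $i$, such that
$$\big|\mathbb E[\tilde y_i\mid h]-\omega_i\cdot\bar h\big|\le\eta\quad\text{for all } i \text{ and } h.\tag{5}$$
Let $X_s=(\tilde y_i)_{i\in G_{s,1}}$. By conditional independence, $\mathbb E[\bar X_1\otimes\cdots\otimes\bar X_4]$ is close to the moment tensor of four affine images of $h$. From this tensor, Lemma 4 computes affine maps $T_s$ such that $H_s=T_s(X_s)$ has conditional mean close to $h$. It does so by finding the quadratic identities $h_j^2=1$. We then solve the linear systems
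$$\hat{\mathbb E}\big[\bar H_1\bar H_2^\top\big]\,\hat\omega_i=\hat{\mathbb E}\big[\bar H_t\,\tilde y_i\big],\tag{6}$$
where $t$ is any view that does not contain $i$.

**The effective observation matrix.** Next we use an estimate $\hat\omega$ to estimate nonlinear functions of $h$. Fix a view $s$. For $G=G_{s,j}$, stack the vectors $\hat\omega_i$, $i\in G$, as the rows of a matrix $(\hat\beta_G,\hat\Omega_G)$, with first column $\hat\beta_G$. Using the pseudoinverse, define the feature
$$Z_j=e_j^\top\hat\Omega_G^{+}\,(y_G-\hat\beta_G).\tag{7}$$
Let $\varphi_j(h)=\mathbb E[Z_j\mid h]$. The features $Z_1,\dots,Z_m$ use disjoint groups. Hence for every multilinear $g$,
$$\mathbb E[g(Z)\mid h]=(Fg)(h),\qquad\text{where}\quad Fh_S=\prod_{j\in S}\varphi_j.\tag{8}$$
The $2^m\times2^m$ matrix $F$ is our effective observation matrix. Replacing $\omega$ by $\hat\omega$ in (4) gives computable versions $\hat\varphi_j$ and $\hat F$.

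To estimate a function $f(h)$ without bias, we would use $g(Z)$ with $g=F^{-1}f$. Instead, let $D=3k$ and let $\Pi_D$ delete all terms of degree greater than $D$. We solve
$$\Pi_D\hat Fg=\Pi_Df,\qquad\deg g\le D.\tag{9}$$
We denote the resulting statistic $g(Z)$ by $U_s[f]$.

**Removing the nonlinearity.** For a unit $i$ in view $s$, set
$$\tilde y_i=y_i-U_s\big[\nu_i(\hat\omega_i\cdot\bar h)\big].\tag{10}$$
The subtracted term is itself of order $\lambda$. Consequently, an error $\delta$ in $\hat\omega$ contributes only about $\lambda\delta$ to (5).

In summary, we run the linear step $2k$ times. The first round uses $\tilde y=y$. Each later round uses (10) with the estimate from the previous round. Large weights require a different, shorter procedure, which is given in Section 5.5.

### 3.3 Learning the hidden distribution

With the final $\hat\omega$, we estimate each hidden moment $\mathbb Eh_S$ of order at most $k$ by $\hat{\mathbb E}\,U_1[h_S]$. In a belief network, these estimates are the input for the next layer.

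In an RBM only the hidden biases remain. They satisfy $\mathbb Eh_j=\mathbb E\tanh(b_j+w_j\cdot v)$. Let $\hat\mu_j$ be our estimate of $\mathbb Eh_j$, and let $v^{(1)},\dots,v^{(N)}$ be the samples. We solve the convex program
$$\hat b_j=\arg\min_{x\in\mathbb R}\ \frac1N\sum_{t=1}^N\log\cosh\big(x+\hat w_j\cdot v^{(t)}\big)-x\,\hat\mu_j.\tag{11}$$

## 4 Error Analysis

**Error analysis for the output parameters.** Our first result allows arbitrary small errors in the moments.

**Theorem 1.** *Assume (1a)–(1d) and that the weights are small. Let $k\ge1$, and suppose the moments of $v$ of order at most $24k$ are available with error at most $\lambda^{60k}$. Run the algorithm with parameter $k+1$. It reads at most $d\lambda^{-O(k)}$ moments and takes time $\mathrm{poly}(d)\,\lambda^{-O(k)}$. With probability at least $1-K^{-5}$, it returns every $\theta_i$ and every moment of $h$ of order at most $k$ with error at most $\lambda^k$.*

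When samples are available, the weights need not be small.

**Theorem 2.** *Assume (1a)–(1d), and let $e^{-\sqrt d}\le\epsilon<1$. With time and sample size polynomial in $d$, $1/\lambda$ and $1/\epsilon$, all output parameters can be estimated to within $\epsilon$ with probability at least $0.9$. For small weights this holds for every $\epsilon\in(0,1)$.*

**Error analysis for Boltzmann machines.** The following is our main result.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $2\le K\le d^c$, and consider an RBM with*
$$m\le K,\qquad|W_{ij}|\le\frac K{\sqrt d},\qquad\sigma_{\min}(W)\ge\frac1K,\qquad|a_i|\le\log K,\qquad\mathbb E|u_j|\le\log K$$
*for all $i,j$. For every $\epsilon\in(0,1)$, the algorithm uses $\mathrm{poly}(d/\epsilon)$ samples and time, and with probability at least $0.9$ returns every entry of $W$, $a$ and $b$ to within $\epsilon$. Within the same bounds, the estimated RBM is within $\epsilon$ of the true one in total variation.*

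The last hypothesis says that the hidden units are not saturated. It can be checked from the parameters. With $J=W^\top\operatorname{diag}(\operatorname{sech}^2a_i)\,W$, we show in Section 5.6 that
$$\mathbb E|u_j|\le|b_j+w_j\cdot\tanh a|+\|w_j\|+\sum_l|J_{jl}|+1.\tag{12}$$

The hypothesis is not a high-temperature condition. For $a=0$, summing (2) over $v$ gives
$$P(h)\propto\exp\left(b\cdot h+\tfrac12h^\top Jh+O(K^8/d)\right).$$
The diagonal of $J$ does not affect this Ising model, so it can be chosen to make $J\succeq I$. We may then take $W=OJ^{1/2}$, where $O$ has orthonormal columns and entries of order $d^{-1/2}$. For large $d$ and $K=\lfloor d^c\rfloor$, the theorem therefore allows hidden layers that approximate any bounded-degree Ising model on at most $K$ spins, with bounded couplings and fields, at any fixed temperature.

**Error analysis for deep networks.**

**Theorem 4.** *Fix a depth $L$ and a constant $\gamma\in(0,1]$. Suppose each layer $\ell$ of a belief network satisfies (1a)–(1d) and has small weights, with its own $K_\ell$ and $\lambda_\ell$. Let $\lambda_*=\min_\ell\lambda_\ell$, and suppose $\lambda_\ell\le\lambda_*^\gamma$ for all $\ell$. Then the output parameters of all $L$ layers, and the means of the top layer, can be estimated to within $\epsilon$ with probability at least $0.9$. The time and sample size are polynomial in $d$, $1/\lambda_*$ and $1/\epsilon$.*

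By Lemma 5 below, Assumption (1c) holds automatically below the top layer, once $K_\ell$ is replaced by a fixed power of itself.

**Remarks.** The constant $c$ given by our proof is small and the polynomials have high degree. We have not optimized them, and we report no experiments. The case where $m$ is comparable to $d$ is not covered, and we prove nothing about contrastive divergence. For an undirected deep Boltzmann machine, our results apply only to the first layer.

## References

A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 15, 2014.

S. Arora, A. Bhaskara, R. Ge and T. Ma. Provable bounds for learning some deep representations. *ICML*, 2014.

S. Arora, R. Ge, T. Ma and A. Risteski. Provable learning of noisy-or networks. *STOC*, 2017.

S. Arora, R. Ge, A. Moitra and S. Sachdeva. Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders. arXiv:1206.5349, 2012.

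A. Barra, G. Genovese, P. Sollich and D. Tantari. Phase transitions in restricted Boltzmann machines with generic priors. arXiv:1612.03132, 2016.

G. Bresler and R.-D. Buhai. Learning restricted Boltzmann machines with sparse latent variables. arXiv:2006.04166, 2020.

G. Bresler, F. Koehler, A. Moitra and E. Mossel. Learning restricted Boltzmann machines via influence maximization. arXiv:1805.10262, 2018.

M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. *Information and Inference*, 3, 2014.

S. Goel. Learning restricted Boltzmann machines with arbitrary external fields. arXiv:1906.06595; conference version in *AISTATS*, 2020.

S. Goel, A. Klivans and F. Koehler. From Boltzmann machines to neural networks and back again. arXiv:2007.12815, 2020.

P. Hall and M. Martin. On bootstrap resampling and iteration. *Biometrika*, 75, 1988.

G. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14, 2002.

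G. Hinton, S. Osindero and Y. W. Teh. A fast learning algorithm for deep belief nets. *Neural Computation*, 18, 2006.

A. Jaffe, R. Weiss, S. Carmi, Y. Kluger and B. Nadler. Learning binary latent variable models: a tensor eigenpair approach. arXiv:1802.09656, 2018.

A. Kontorovich, B. Nadler and R. Weiss. On learning parametric-output HMMs. arXiv:1302.6009, 2013.

R. Kueng and J. Tropp. Binary component decomposition, Part I: the positive-semidefinite case. *SIAM J. Math. Data Sci.*, 3, 2021.

S. Lee and Y. Gu. Deep discrete encoders: identifiable deep generative models for rich data with discrete latent layers. Preprint, 2025.

R. Neal. Connectionist learning of belief networks. *Artificial Intelligence*, 56, 1992.

M. Slawski, M. Hein and P. Lutsik. Matrix factorization with binary components. *NIPS*, 2013.

A.-J. van der Veen. Analytical method for blind binary signal separation. *IEEE Trans. Signal Processing*, 45, 1997.

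A.-J. van der Veen and A. Paulraj. An analytical constant modulus algorithm. *IEEE Trans. Signal Processing*, 44, 1996.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## 5 Appendix

In the analysis of small weights, the exponents hidden in $\lesssim$ do not depend on $C_0$, $C_1$, $k$ or the round. By choosing $C_0$ large, we may therefore assume that each of the finitely many factors $K^C$ that occur is at most $\lambda^{-1/4}$. Expectations refer to a fresh pair $(h,v)$, with all estimates held fixed.

### 5.1 Preliminaries I

For a group $G$, let $W_G$ consist of the corresponding rows of $W$.

**Lemma 1.** *With probability at least $1-K^{-6}$, all $4m$ groups satisfy $\sigma_{\min}(W_G)\ge2\lambda$.*

*Proof.* The entries of $W_iW_i^\top/\lambda^2$ lie in $[-1,1]$. We apply Hoeffding's inequality, which remains valid for sampling without replacement. A given entry of $W_G^\top W_G/(n\lambda^2)$ differs from that of $W^\top W/(d\lambda^2)$ by more than $1/(2Km)$ with probability at most $2e^{-K^8/8}$. The union bound over entries and groups is $8K^3e^{-K^8/8}\le K^{-6}$. Outside this event, (1b) gives $\sigma_{\min}(W_G)^2\ge n\lambda^2/(2K)\ge4\lambda^2$. ∎

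Now assume the weights are small. The mean $\mathbb Ev_i$ lies between $\tanh(a_i-m\lambda)$ and $\tanh(a_i+m\lambda)$, and $\operatorname{artanh}$ has derivative $\lesssim1$ near it. Hence $|\alpha_i-a_i|\le2K\lambda$, which gives
$$\|\omega_i\|_1\le3K,\qquad\cosh\alpha_i\lesssim1.$$

For $R\ge1$, define the weighted norm
$$\|f\|_{[R]}=\sum_S|f_S|\,R^{|S|}.$$
Since $h_Sh_{S'}=h_{S\triangle S'}$, we have $\|fg\|_{[R]}\le\|f\|_{[R]}\|g\|_{[R]}$. Also $\max_h|f(h)|\le\|f\|_{[1]}=\|f\|_1$.

**Lemma 2.** *If $\|\omega\|_1,\|\omega'\|_1\le4K$ and $1\le R\le\lambda^{-1/2}$, then*
$$\|\nu_i(\omega\cdot\bar h)\|_{[R]}\lesssim\lambda R^2,\qquad\|\nu_i(\omega\cdot\bar h)-\nu_i(\omega'\cdot\bar h)\|_1\lesssim\lambda\|\omega-\omega'\|_1.$$

*Proof.* On the strip $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$. Cauchy's estimate therefore gives
$$\nu_i(z)=\sum_{r\ge2}c_{ir}\lambda^{r-1}z^r,\qquad|c_{ir}|\le2^r\cosh^2\alpha_i.$$
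Submultiplicativity gives $\|(\omega\cdot\bar h)^r\|_{[R]}\le(4KR)^r$ and
$$\|(\omega\cdot\bar h)^r-(\omega'\cdot\bar h)^r\|_1\le r(4K)^{r-1}\|\omega-\omega'\|_1.$$
Since $8KR\lambda\le1/2$, summing over $r\ge2$ proves both claims. ∎

### 5.2 Accuracy of the statistics $U_s[f]$

**Lemma 3.** *Assume the event of Lemma 1, and suppose $\delta=\max_i\|\hat\omega_i-\omega_i\|_1\le\sqrt\lambda$. Then (9) has a unique solution $g$. It satisfies $\|g\|_1\le2\|f\|_1$, and for every $h$,*
$$\big|\mathbb E[g(Z)\mid h]-f(h)\big|\lesssim\delta\|f\|_1+\lambda^{D/2}\|f\|_{[\lambda^{-1/2}]}.\tag{13}$$

*Proof.* Let $G=G_{s,j}$. We have $\|\hat\Omega_G-W_G/\lambda\|\le\sqrt n\,\delta\le1$, so $\sigma_{\min}(\hat\Omega_G)\ge1$. The $j$th row $p$ of $\hat\Omega_G^+$ thus satisfies $\|p\|_1\le\sqrt n\lesssim1$ and $p^\top\hat\Omega_G=e_j^\top$. By (4) and (7),
$$\hat\varphi_j=h_j+\sum_{i\in G}p_i\,\nu_i(\hat\omega_i\cdot\bar h),$$
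$$\varphi_j-\hat\varphi_j=\sum_{i\in G}p_i\left[(\omega_i-\hat\omega_i)\cdot\bar h+\nu_i(\omega_i\cdot\bar h)-\nu_i(\hat\omega_i\cdot\bar h)\right].$$
Let $R$ be either $1$ or $\lambda^{-1/2}$. By Lemma 2 there is $\kappa\lesssim\sqrt\lambda$ such that
$$\|\hat\varphi_j-h_j\|_{[R]}\le\kappa R,\qquad\|\varphi_j-h_j\|_1\le\kappa,\qquad\|\varphi_j-\hat\varphi_j\|_1\lesssim\delta.$$
Expanding the product in (8) gives
$$\|\hat Fh_S-h_S\|_{[R]}\le R^{|S|}\big((1+\kappa)^m-1\big)\le\tfrac12R^{|S|}.$$
Replacing one factor at a time gives
$$\|Fh_S-\hat Fh_S\|_1\le m(1+\kappa)^{m-1}\max_j\|\varphi_j-\hat\varphi_j\|_1\lesssim\delta.$$
The norm of an operator on a weighted $\ell_1$ space is attained at a basis vector. Therefore
$$\|\hat F-I\|_{[R]}\le\tfrac12,\qquad\|F-\hat F\|_{[1]}\lesssim\delta.\tag{14}$$

The projection $\Pi_D$ increases neither norm. On polynomials of degree at most $D$, the map $\Pi_D\hat F$ is thus within $1/2$ of the identity. So $g$ exists, is unique, and satisfies $\|g\|_{[R]}\le2\|f\|_{[R]}$ for both values of $R$.

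By (9), the residual $\hat Fg-f$ has only terms of degree greater than $D$. Taking $R=\lambda^{-1/2}$, we get
$$\|\hat Fg-f\|_1\le R^{-D}\|\hat Fg-f\|_{[R]}\le4\lambda^{D/2}\|f\|_{[R]}.$$
Finally, $Fg-f=(F-\hat F)g+(\hat Fg-f)$. Together with (8) and (14), this proves (13). ∎

**Computing $g$.** We apply the lemma only to explicit functions with $\|f\|_1\le1$. The system (9) has at most $(m+1)^{3k}\le\lambda^{-k}$ unknowns. Each entry of its matrix and of its right-hand side is the average, over the uniform distribution on the cube, of an explicit function bounded by 2.

Monte Carlo sampling computes all these entries to within $\lambda^{3k}$, with failure probability $\zeta$, in time $\lambda^{-O(k)}\log(2/\zeta)$. The matrix and the right-hand side then have error at most $\lambda^{2k}$ in the $\ell_1$ norms. Hence $g$ has $\ell_1$ error at most $12\lambda^{2k}\le\lambda^k$. Since $\|F\|_{[1]}\le2$, this adds at most $2\lambda^k$ to (13).

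### 5.3 Preliminaries II

The next lemma is a stable version of van der Veen's method for several views. The exponents in its conclusion depend only on those in its hypotheses.

We use the Davis–Kahan theorem in the following form. Suppose a set of consecutive eigenvalues of a symmetric matrix is separated from the rest by a gap $\Delta$. Then a symmetric perturbation of norm $\eta\le\Delta/4$ moves the corresponding spectral projector by $O(\eta/\Delta)$.

**Lemma 4.** *Let the law of $h$ satisfy (1c) with $2K$ in place of $K$. For $s\in[4]$, let $x_s=\beta_s+A_sh\in\mathbb R^n$, where $\|\beta_s\|$, $\|A_s\|$ and $1/\sigma_{\min}(A_s)$ are all $\lesssim1$. Suppose the entries of $\mathbb E[\bar x_1\otimes\cdots\otimes\bar x_4]$ are known to within $\eta\le K^{-C}$, for a sufficiently large $C$. Then in time $K^{O(1)}\log(2/\zeta)$, with probability $1-\zeta$, we can find affine maps $T_s$ with coefficients $\lesssim1$ such that, after one relabeling of the hidden units,*
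$$\|T_s(\beta_s+A_sh)-h\|\lesssim\eta\quad\text{for all } s \text{ and all } h\in\{\pm1\}^m.$$

*Proof.* Call a quantity *known* if we can compute it with error $\lesssim\eta$.

*Step 1: common coordinates.* By (1c), $\Sigma=\operatorname{Cov}(h)\succeq I/(2K)$. For $s\ne t$, the matrix $\operatorname{Cov}(x_s,x_t)=A_s\Sigma A_t^\top$ is known, and its $m$th singular value is $\gtrsim1$. For each $s$, choose some $t\neq s$ and let $V_s$ hold the top $m$ left singular vectors of the estimate. By Weyl's inequality, $V_s^\top A_s\Sigma A_t^\top$ has $m$th singular value $\gtrsim1$. So the square matrix $B_s=V_s^\top A_s$ has $\sigma_{\min}(B_s)\gtrsim1$.

The matrices $M_{st}=B_s\Sigma B_t^\top$, $s\ne t$, are known and well conditioned. For $s\neq1$ and $t\notin\{1,s\}$, we have $B_1B_s^{-1}=M_{1t}M_{st}^{-1}$. Thus
$$x:=B_1(h-\mathbb Eh)=B_1B_s^{-1}V_s^\top(x_s-\mathbb Ex_s)$$
is a known affine function of each $x_s$. Applying these four maps to the given tensor, we know all moments of $x$ of order at most four. It remains to find the affine functions $\ell_j$ for which $h_j=\ell_j(x)$.

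*Step 2: the vanishing quadrics.* Equip the polynomials of degree at most two in $x$ with the Euclidean norm on their coefficients. The change of variables between $x$ and $h$ distorts this norm by a factor $\lesssim1$. Each such polynomial can be written uniquely as
$$q=\sum_jc_j(\ell_j^2-1)+q_0(\ell_1,\dots,\ell_m),$$
with $q_0$ multilinear. Let $\mathcal N=\operatorname{span}\{\ell_j^2-1:j\in[m]\}$. By (1c),
$$\mathbb E\,q(x)^2=\mathbb E\,q_0(h)^2\ge\frac{\|q_0\|^2}{2K}\gtrsim\operatorname{dist}(q,\mathcal N)^2.$$
The quadratic form $q\mapsto\mathbb E\,q(x)^2$ is known. Its kernel is $\mathcal N$, and its other eigenvalues are $\gtrsim1$. Let $\hat{\mathcal N}$ be the span of the bottom $m$ eigenvectors of its estimate. By Davis–Kahan, the projectors onto $\hat{\mathcal N}$ and $\mathcal N$ differ by $\lesssim\eta$.

*Step 3: a positive definite quadric.* Let $Q(q)$ be the symmetric matrix of the quadratic part of $q$. Then $Q(\ell_j^2-1)=r_jr_j^\top$, where $r_j=\nabla\ell_j$ is the $j$th row of $B_1^{-1}$.

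By semidefinite programming, find $q\in\hat{\mathcal N}$ with $Q(q)\succeq I$ whose norm is minimal up to a factor of two. The projection onto $\hat{\mathcal N}$ of a suitable multiple of $\sum_j(\ell_j^2-1)$ is feasible and has norm $\lesssim1$. Hence $\|q\|\lesssim1$.

Let $q^*=\sum_jc_j(\ell_j^2-1)$ be the projection of $q$ onto $\mathcal N$. It is known, and
$$Q^*:=Q(q^*)=\sum_jc_jr_jr_j^\top\succeq I/2.$$
Evaluating this form at the $j$th column of $B_1$ shows that $1\lesssim c_j\lesssim1$. The $m$ vectors $o_j=\sqrt{c_j}\,(Q^*)^{-1/2}r_j\in\mathbb R^m$ satisfy $\sum_jo_jo_j^\top=I$, so they are orthonormal.

*Step 4: diagonalization.* Draw $q'$ uniformly from the unit sphere of $\hat{\mathcal N}$, and let $\sum_jc_j'(\ell_j^2-1)$ be its projection onto $\mathcal N$. The computable matrix $Q(q)^{-1/2}Q(q')Q(q)^{-1/2}$ is within $\lesssim\eta$ of
$$\sum_j\frac{c_j'}{c_j}\,o_jo_j^\top.$$
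For $j\neq l$, the difference $c_j'/c_j-c_l'/c_l$ is a linear functional of $q'$. Its norm is $\gtrsim1$, as we see by evaluating it at the projection of $\ell_j^2-1$ onto $\hat{\mathcal N}$.

A functional of norm one is smaller than $\tau$ in absolute value on an $O(\tau\sqrt m)$ fraction of the sphere. So with probability at least $1/2$, all the differences are $\gtrsim1$ in absolute value. Make $\lceil\log_2(1/\zeta)\rceil$ draws and keep the one whose smallest computed eigenvalue gap is largest. By Davis–Kahan, the $o_j$ are then known up to order and sign. So are the vectors $z_j=(Q^*)^{1/2}o_j=\sqrt{c_j}\,r_j$.

*Step 5: center and scale.* The minimizer $x_0$ of $q^*$ is known, because $Q^*\succeq I/2$. It is the common zero of the $\ell_j$, so
$$z_j\cdot(x-x_0)=\sqrt{c_j}\,\ell_j(x).$$
Since $h_j^2=1$, the number $c_j=\mathbb E\,(z_j\cdot(x-x_0))^2$ is known. Hence so is $\ell_j$. Composing with the maps of Step 1 gives the $T_s$. ∎

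### 5.4 Proof of Theorem 1: small weights

We analyze the algorithm with parameter $k$, given the moments of order at most $12k$ to within $\lambda^{29k}$. We assume the event of Lemma 1 and the success of all randomized subroutines. Within the stated time, the total failure probability of the subroutines can be made smaller than $K^{-6}$. The overall failure probability is then at most $K^{-5}$.

*Errors in the moments.* As polynomials in $v$, the variables $y_i$ and $Z_j$ are affine, with coefficients of $\ell_1$ norm at most $\lambda^{-2}$. Whenever Lemma 3 applies, the computed $g$ has $\|g\|_1\le3$. Thus each $\tilde y_i$ and each $U_s[h_S]$ has degree at most $3k$ and coefficients of $\ell_1$ norm at most $\lambda^{-7k}$.

A product of at most four such statistics has degree at most $12k$ and norm at most $\lambda^{-28k}$. On such a product, $\hat{\mathbb E}$ and $\mathbb E$ differ by at most $\lambda^k$. This bound is deterministic, so the same moment estimates can be reused in every round.

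Each monomial that occurs involves only units in the groups and at most one other unit. There are at most $(d+1)(4mn+1)^{12k}\le d\lambda^{-O(k)}$ such monomials. This gives the bounds on the number of moments and on the running time.

*One linear step.* Suppose (5) holds, with $\lambda^k\le\eta\lesssim\lambda$. Let $x_s=(\omega_i\cdot\bar h)_{i\in G_{s,1}}$. By conditional independence,
$$\mathbb E\Big[\bigotimes_s\bar X_s\Big]=\mathbb E\Big[\bigotimes_s\mathbb E[\bar X_s\mid h]\Big].$$
The conditional means are $\lesssim1$. The estimated tensor is therefore within $\lesssim\eta$ of $\mathbb E[\bigotimes_s\bar x_s]$. By Lemma 1, we may apply Lemma 4 with $A_s=W_{G_{s,1}}/\lambda$. After a relabeling, which preserves all our assumptions, we get $\|\mathbb E[H_s\mid h]-h\|\lesssim\eta$.

Let $\Gamma=\mathbb E\,\bar h\bar h^\top$, so that $\Gamma\succeq I/K$ by (1c). Again by conditional independence, the matrix in (6) is within $\lesssim\eta$ of $\Gamma$, and the right-hand side is within $\lesssim\eta$ of $\Gamma\omega_i$. Hence
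$$\max_i\|\hat\omega_i-\omega_i\|_1\lesssim\eta.\tag{15}$$

*Contraction.* Let $\delta_t$ be the left-hand side of (15) after round $t$. In the first round, (4) and Lemma 2 give $\eta\lesssim\lambda$. Hence $\delta_1\le\lambda^{3/4}$.

Suppose $\delta_t\le\sqrt\lambda$, and let $f_i=\nu_i(\hat\omega_i\cdot\bar h)$. By (4) and (10),
$$\mathbb E[\tilde y_i\mid h]-\omega_i\cdot\bar h=\big(\nu_i(\omega_i\cdot\bar h)-f_i(h)\big)+\big(f_i(h)-\mathbb E[U_s[f_i]\mid h]\big).$$
By Lemma 2, the first term is $\lesssim\lambda\delta_t$. The same lemma gives $\|f_i\|_1\lesssim\lambda$ and $\|f_i\|_{[\lambda^{-1/2}]}\lesssim1$. By Lemma 3, the second term is then $\lesssim\lambda\delta_t+\lambda^k$. Now (15) yields $\delta_{t+1}\lesssim\lambda\delta_t+\lambda^k$, and so
$$\delta_{t+1}\le\lambda^{3/4}\delta_t+\lambda^{k-1/4}.$$
By induction, $\delta_t\le\lambda^{3t/4}+2\lambda^{k-1/4}\le\sqrt\lambda$ for all $t$. In particular, $\delta_{2k}\le3\lambda^{k-1/4}$.

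*Conclusion.* The error in $\theta_i$ is at most $\lambda\delta_{2k}\le\lambda^k$. For $|S|\le k$ we have $\|h_S\|_{[\lambda^{-1/2}]}\le\lambda^{-k/2}$. Lemma 3 with $D=3k$ then gives
$$\big|\hat{\mathbb E}\,U_1[h_S]-\mathbb Eh_S\big|\lesssim\delta_{2k}+\lambda^k,$$
so this error is at most $\lambda^{k-1}$. Replacing $k$ by $k+1\le2k$ proves the theorem. ∎

### 5.5 Proof of Theorem 2: weights of any scale

For small weights, take $k=\lceil\log(1/\epsilon)/\log(1/\lambda)\rceil$, so that $\lambda\epsilon\le\lambda^k\le\epsilon$. Once the groups are drawn, the moments that Theorem 1 may read form a fixed list. By Hoeffding's inequality, $\lambda^{-O(k)}\log d$ samples estimate all of them to within $\lambda^{60k}$ with probability $0.95$. The claim follows from Theorem 1.

Now let $\lambda>K^{-C_0}$. In the rest of this subsection the exponents in $\lesssim$ may depend on $C_0$, but not on $C_1$. By (1b), the smallest eigenvalue of $W^\top W/d$ is $\gtrsim1$. We show that in this case the hidden vectors can be decoded.

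*Step 1: estimating the arguments of* $\tanh$. Arrange $d$ samples as the columns of $V\in\{\pm1\}^{d\times d}$, and let $\Theta_{it}=\theta_i\cdot\bar h^{(t)}$. This matrix has rank at most $m+1$ and entries bounded by $\log K$. Its nuclear norm is therefore at most $\tau=d\sqrt{m+1}\,\log K$. Following Davenport et al. (2014), let $\hat\Theta$ minimize
$$\sum_{i,t}\left(\log\cosh X_{it}-V_{it}X_{it}\right)$$
over matrices $X$ with nuclear norm at most $\tau$ and entries bounded by $\log K$. On this range $(\log\cosh)''\ge K^{-2}$. Comparing the objective at $\hat\Theta$ and at $\Theta$ gives
$$\frac{\|\hat\Theta-\Theta\|_F^2}{2K^2}\le\langle V-\tanh\Theta,\ \hat\Theta-\Theta\rangle\le2\tau\,\|V-\tanh\Theta\|.$$
Given the hidden vectors, $V-\tanh\Theta$ has independent centered entries bounded by 2. Such a matrix has norm $O(\sqrt d)$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.4.5). Let $\rho_i^2=d^{-1}\sum_t(\hat\Theta_{it}-\Theta_{it})^2$ be the mean squared error in row $i$. We obtain $d^{-1}\sum_i\rho_i^2\lesssim d^{-1/2}$.

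*Step 2: rough parameters.* Draw one random group $G$ of size $n$. With probability at least $0.95$, the following three facts hold:

- $\sigma_{\min}(W_G)\ge2\lambda\gtrsim1$, by Lemma 1.
- $\sum_{i\in G}\rho_i^2\lesssim d^{-1/2}$, by Markov's inequality.
- The empirical law of $h^{(1)},\dots,h^{(d)}$ satisfies (1c) with $2K$, by Hoeffding's inequality.

Apply Lemma 4 to this empirical law, with $x_1=\dots=x_4=a_G+W_Gh$. The empirical moments of the bounded vectors $\hat\Theta_{G,t}$ supply the tensor with error $\lesssim d^{-1/4}$. The vectors $H^{(t)}=T_1(\hat\Theta_{G,t})$ then approximate the $h^{(t)}$ with root mean square error $\lesssim d^{-1/4}$.

Regress row $i$ of $\hat\Theta$ on the vectors $\bar H^{(t)}$ by least squares. Project the result onto the $\ell_1$ ball of radius $\log K$, which contains $\theta_i$. The resulting estimates $\hat\theta_i$ satisfy $\|\hat\theta_i-\theta_i\|\lesssim d^{-1/4}+\rho_i$. Hence
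$$\frac1d\sum_i\|\hat\theta_i-\theta_i\|\lesssim d^{-1/4}.\tag{16}$$

*Step 3: decoding.* For a fresh sample $v$, minimize
$$\Psi(x)=\frac1d\sum_i\left[\log\cosh(\hat\theta_i\cdot\bar x)-v_i\,\hat\theta_i\cdot\bar x\right]$$
over $x\in[-1,1]^m$. The Hessian is at least $K^{-2}\hat W^\top\hat W/d$. By (16), $\Psi$ is strongly convex with modulus $\gtrsim1$.

By (16) and Hoeffding's inequality, $\|\nabla\Psi(h)\|\lesssim d^{-1/8}$ except with probability $2m\exp(-d^{3/4}/2)$. The minimizer is then within $\lesssim d^{-1/8}$ of $h$. For $C_1$ large this distance is less than one, and taking signs recovers $h$.

*Step 4: regression.* Take $N=K^{C}\epsilon^{-2}\log d$ fresh samples. Since $\epsilon\ge e^{-\sqrt d}$, all of them are decoded correctly with probability at least $0.99$. We may thus analyze logistic regression of each $v_i$ on the true hidden vectors, over the $\ell_1$ ball of radius $\log K$.

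By (1c) and Hoeffding's inequality, with probability $0.99$ each of these $d$ empirical losses is strongly convex with modulus at least $1/(2K^3)$, and has gradient of norm at most $\epsilon/(4K^3)$ at $\theta_i$. Its minimizer is then within $\epsilon$ of $\theta_i$. The failure probabilities sum to less than $0.1$. ∎

### 5.6 Proof of Theorem 3: Boltzmann machines

**Lemma 5.** *Let $m\le K$. Suppose that, given a random variable $\xi$, the units $h_j$ are independent with means $\tanh u_j(\xi)$, and that $\mathbb E|u_j|\le\log K$ for all $j$. Then $\mathbb E\,q(h)^2\gtrsim\|q\|^2$ for every multilinear $q$ of degree at most two.*

*Proof.* Let $s^2=\mathbb E\,q(h)^2$. Given $\xi$, expand $q$ in products of the centered variables $h_j-\tanh u_j$. These products are orthogonal, and the coefficients of degree two are unchanged. Since $\operatorname{sech}u\ge e^{-|u|}$, Jensen's inequality gives
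$$s^2\ge q_{\{j,l\}}^2\,\mathbb E\left[\operatorname{sech}^2u_j\operatorname{sech}^2u_l\right]\ge q_{\{j,l\}}^2K^{-4}.$$
Deleting the quadratic terms therefore leaves an affine function of $L^2$ norm $\lesssim s$. The same argument bounds its linear coefficients by $\lesssim s$. Deleting those bounds the constant term as well. ∎

*Proof of Theorem 3.* Let $\lambda=K/\sqrt d$. Then $W^\top W\succeq(d\lambda^2/K^4)I$ and $\|\theta_i\|_1\le\log K+1$. Lemma 5 applies with $\xi=v$. Thus (1a)–(1c) hold with a fixed power of $K$ in place of $K$. If $c$ is small enough, (1d) also holds and the weights are small.

Put $\epsilon'=\epsilon/(25K^2)$. By Theorem 1 and the first paragraph of Section 5.5, $\mathrm{poly}(d/\epsilon)$ samples and time give
$$|\hat a_i-a_i|\le\epsilon',\qquad\|\hat w_j-w_j\|_1\le\epsilon',\qquad|\hat\mu_j-\mathbb Eh_j|\le\epsilon'.$$

It remains to analyze (11). The function $\Phi(x)=\mathbb E\tanh(x+w_j\cdot v)-\mathbb Eh_j$ vanishes at $b_j$. For $|x-b_j|\le1$, Jensen's inequality gives
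$$\Phi'(x)\ge e^{-2}\,\mathbb Ee^{-2|u_j|}\ge\frac1{8K^2}.$$
So $\Phi(b_j+\epsilon)>3\epsilon'$ and $\Phi(b_j-\epsilon)<-3\epsilon'$.

With polynomially many samples, the empirical means of the $2m$ fixed functions $\tanh(b_j\pm\epsilon+w_j\cdot v)$ are accurate to $\epsilon'$ with probability $0.99$. At the two points $b_j\pm\epsilon$, the derivative of the objective in (11) then differs from $\Phi$ by at most $3\epsilon'$. This derivative is strictly increasing and changes sign between the two points. Hence $|\hat b_j-b_j|\le\epsilon$. Since $|b_j|\le\log K+d\lambda$, bisection finds $\hat b_j$ in polynomial time.

Entrywise errors of $\epsilon$ change the exponent in (2) by at most $(dm+d+m)\epsilon$. The total variation error is therefore $O(dm\epsilon)$. Rescaling $\epsilon$ completes the proof. ∎

*Proof of (12).* Given $h$, the variable $u_j$ has standard deviation at most $\|w_j\|$. Its conditional mean is $b_j+\sum_iW_{ij}\tanh(a_i+W_i\cdot h)$. By Taylor's theorem, this differs from $b_j+w_j\cdot\tanh a+(Jh)_j$ by at most $d\lambda(m\lambda)^2\le K^5/\sqrt d\le1$. ∎

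### 5.7 Proof of Theorem 4: deep networks

Define
$$k_L=\left\lceil\frac{\log(1/\epsilon)}{\gamma\log(1/\lambda_*)}\right\rceil,\qquad k_{\ell-1}=\left\lceil\frac{60k_\ell}{\gamma}\right\rceil\quad(\ell=L,\dots,2).$$
Apply Theorem 1 to the layers $\ell=1,\dots,L$ in turn, with $k=k_\ell$ and fresh randomness. For the first layer, $\lambda_*^{-O(k_1)}\log d$ samples provide the required moments with probability $0.95$.

The run on layer $\ell-1$ returns the moments of $h^{\ell-1}$ of order at most $k_{\ell-1}$, and $k_{\ell-1}\ge24k_\ell$. Their error is at most
$$\lambda_{\ell-1}^{k_{\ell-1}}\le\lambda_*^{60k_\ell}\le\lambda_\ell^{60k_\ell}.$$
These are the inputs that Theorem 1 requires for layer $\ell$. They refer to a relabeling of $h^{\ell-1}$. This only permutes the vectors $\theta_i$ of layer $\ell$ and changes their signs, so it preserves the assumptions. It also makes the labelings of consecutive layers consistent.

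All parameter errors, and the errors in the means of the top layer, are at most $\lambda_*^{\gamma k_L}\le\epsilon$. For fixed $L$ and $\gamma$ we have $k_1=O(k_L)$. The total cost $\mathrm{poly}(d)\,\lambda_*^{-O(k_1)}$ is therefore polynomial in $d$, $1/\lambda_*$ and $1/\epsilon$.

Finally, (1a) and (1d) give $K_\ell\ge K_{\ell+1}^{C_1}$, so the integers $K_\ell$ are distinct. The total failure probability is at most $0.05+\sum_{K\ge2}K^{-5}<0.1$. ∎
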